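# Inference in Multilayer Networks of Any Depth via Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider layered Bayesian networks with $L$ layers of $N$ binary nodes and weights of order $1/N$. Kearns and Saul bounded the output marginals of such networks from above and below, with a gap of order $\sqrt{\ln N/N}$ times a factor that can grow exponentially with $L$. We give a deterministic algorithm that reduces the gap to any $\epsilon$ in time polynomial in $N$, $L$ and $1/\epsilon$, for all patterns of evidence at once. It applies to every transfer function of bounded slope that avoids the values 0 and 1, and also to the noisy-OR. For smooth transfer functions of the first kind and fixed depth, we also compute bounds with ratio $1+\epsilon$ in polynomial time, however many nodes are observed.

## 1 Introduction

A node with many weak parents receives a nearly predictable input. Kearns and Saul (1999), extending their work on two layers (1998), turned this observation into rigorous bounds on marginal probabilities. They confine each weighted sum to one interval and carry these intervals through the network. For weights at most $\tau/N$ and a transfer function of slope $\alpha$, the leading term of their gap has order
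$$\bigl(1+\alpha\tau+\dots+(\alpha\tau)^{L-1}\bigr)\sqrt{\ln N/N}.$$
The accuracy is thus dictated by the width. When $\alpha\tau>1$, it can be lost altogether after $O(\ln N)$ layers.

For smooth transfer functions, Taylor expansion about the mean gives errors that are higher powers of $1/N$. This was shown by Ng and Jordan (2000) for two layers and by Nguyen and Jordan (2004) for several. Those guarantees are asymptotic in $N$, with the depth and the amount of evidence held fixed. Forward sampling works at any depth, but its estimates are correct only with high probability, and it gives no useful relative accuracy for rare evidence.

In this paper we remove the limits on both accuracy and depth. Our main result (Theorems 2 and 3) is that the whole output distribution is within $\epsilon$ of a mixture of $(NL/\epsilon)^{C}$ product distributions, which can be found deterministically in polynomial time. The constant $\tau$ is arbitrary, and $C$ does not depend on $L$. A second result (Theorem 4) gives relative error $\epsilon$ for arbitrary evidence in time $N^{O(L)}\epsilon^{-4}$.

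We draw on several earlier ideas. The algorithm is a particle method with a greedy resampling step, as in sequential kernel herding (Lacoste-Julien et al., 2015), whose general error bound can grow exponentially with the number of steps. Grouping particles before reducing them appears in Litterer and Lyons (2012). Our count of the groups adapts the argument that compact dynamics have finite-dimensional attractors (Mallet-Paret, 1976; Mañé, 1981). Mixtures of products are also known to approximate mean-field Gibbs measures, in the weaker transportation distance (Eldan & Gross, 2018).

The closest precedents for Theorem 4 concern Ising models. Koehler et al. (2022) give a randomized scheme for approximately low-rank couplings, and we follow them in enumerating a few directions and tilting the rest. Yi (2026) gives a deterministic scheme for couplings of order $1/N$ in zero field, below the spectral threshold.

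## 2 Definitions and Preliminaries

For $m\in[0,1]^N$, let $P_m$ be the product distribution on $\{0,1\}^N$ with mean $m$. Scalar functions act on vectors coordinatewise.

**Definition 1** *A **layered $f$-network** is a Markov chain $X^1,\dots,X^L$ on $\{0,1\}^N$. The inputs $X^1$ have law $P_p$. Given $X^\ell$, the layer $X^{\ell+1}$ has law $P_{f(s)}$, where $s=\Theta^\ell X^\ell$ is its **field**. The entries of the weight matrices obey $|\theta^\ell_{ij}|\le\tau/N$.*

We take $N,L\ge2$ and $0<\epsilon\le1$. Fields lie in $I^N$, where $I=[-\tau,\tau]$, or $I=[0,\tau]$ if all weights are nonnegative.

**Definition 2** *The transfer function $f$ is **soft** if it is $\alpha$-Lipschitz on $I$ and satisfies $\kappa\le f\le1-\kappa$ there, for some $\alpha$ and some $\kappa>0$.*

The sigmoid and the cumulative gaussian are soft. The noisy-OR is not, and Section 5 treats it separately. Until then $f$ is soft, and we continue it by constants on either side of $I$. Increasing $\alpha$ if necessary, we assume $\lambda:=\alpha\tau\ge1$.

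We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\|v\|_{\rm av}=\|v\|/\sqrt N$. Distances and diameters refer to $\|\cdot\|_\infty$ unless marked otherwise. Every weight matrix satisfies
$$\|\Theta\|_F\le\tau,\qquad \|\Theta v\|_\infty\le\tau\|v\|_{\rm av}.\tag{1}$$
Running times count operations on real numbers, including evaluations of $f$ and of elementary functions (and of $f'$ in Section 7).

## 3 Thinning and Large Deviation Bounds

We begin with a single layer of weights. The field $\Theta X$ may take $2^N$ values, and we wish to replace its law by a short weighted list. For a finitely supported signed measure $\nu$ on $\mathbb R^N$, define the seminorm
$$\|\nu\|_f=\sup_{r\in\mathbb R^N}\Bigl\|\int P_{f(s+r)}\,d\nu(s)\Bigr\|_1 .$$
It lies between $|\nu(\mathbb R^N)|$ and the total absolute mass of $\nu$. It is invariant under translation, so convolution with a probability measure cannot increase it.

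Lists are shortened by the greedy form of Maurey's lemma (Pisier, 1981; Jones, 1992), which we call *thinning*.

**Lemma 1** *Let $\mu\ge0$ have $n$ atoms, let $\Phi$ map them into a Hilbert space, and let $U>0$ satisfy $\|\Phi\|\le U$. For any integer $q\ge1$ there is a measure $\hat\mu\ge0$ on at most $q$ of these atoms with*
$$\int U\,d\hat\mu=\int U\,d\mu,\qquad \Bigl\|\int\Phi\,d(\hat\mu-\mu)\Bigr\|\le\frac1{\sqrt q}\int U\,d\mu .$$
*It can be found from the pairwise inner products in $O(n^2+nq)$ operations.*

**Proof.** Normalize so that $\int U\,d\mu=1$. Under the probability measure $U\mu$, the vector $Y=\Phi/U-\int\Phi\,d\mu$ has mean zero and $\mathbf E\|Y\|^2\le1$. Hence for any vector $S$, some atom $s$ has $\|S+Y(s)\|^2\le\|S\|^2+1$. Choose $s_1,\dots,s_q$ greedily in this way, so that $\|\sum_kY(s_k)\|^2\le q$. Give $s_k$ the weight $1/(qU(s_k))$. ∎

To use this, we must dominate $\|\cdot\|_f$ by a Hilbert norm. On a small cube, a product kernel familiar from numerical integration (Sloan & Woźniakowski, 1998) does so.

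**Lemma 2** *On any cube of side $w$ there is a map $\Phi$, with inner products computable in $O(N)$ operations, such that $\|\Phi\|\le e^{N\alpha^2w^2/\kappa}$ and $\|\nu\|_f\le\|\int\Phi\,d\nu\|$ for all signed $\nu$ on the cube.*

**Proof.** Let the cube be $c+[0,w]^N$, and put $b=2\alpha^2w/\kappa$. In $\mathbb R\oplus L^2[0,w]$ define $\phi(z)=(1,\sqrt b\,\mathbf 1_{[0,z]})$. Then $\langle\phi(z),\phi(z')\rangle=1+b\min(z,z')$. The map $\Phi(s)=\bigotimes_i\phi(s_i-c_i)$ therefore has $\|\Phi\|^2\le e^{Nbw}$.

A Lipschitz function $g$ satisfies $g(z)=\langle(g(0),g'/\sqrt b),\phi(z)\rangle$. Fix $r$, and let $v_i(1)$ and $v_i(0)$ represent $f(c_i+r_i+z)$ and $1-f(c_i+r_i+z)$ in this way. Then $v_i(0)+v_i(1)=(1,0)$, and
$$\langle v_i(0),v_i(1)\rangle\ge\kappa(1-\kappa)-\alpha^2w/b\ge0 .$$
For $h:\{0,1\}^N\to[-1,1]$, put $\Omega=\sum_yh(y)\bigotimes_iv_i(y_i)$. Since all the inner products are nonnegative,
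$$\|\Omega\|^2\le\sum_{y,y'}\prod_i\langle v_i(y_i),v_i(y_i')\rangle=\prod_i\|v_i(0)+v_i(1)\|^2=1 .$$
Finally, $\sum_yh(y)\int P_{f(s+r)}(y)\,d\nu=\langle\Omega,\int\Phi\,d\nu\rangle$. Take the supremum over $h$ and $r$. ∎

The bound on $\|\Phi\|$ is polynomial when $w$ has order $\sqrt{\ln N/N}$, which is just the width that large deviation bounds supply. Accordingly we fix
$$\Lambda=\ln\frac{32N^3L}{\epsilon},\qquad a=\tau\sqrt{\frac{\Lambda}{2N}},\qquad B=e^{128\lambda^4\Lambda/\kappa},\qquad q=\Bigl\lceil\Bigl(\frac{16NLB}{\epsilon}\Bigr)^2\Bigr\rceil.\tag{2}$$
Here $B$ is the bound of Lemma 2 for cubes of side $16\lambda a$.

**Theorem 1** *Let $\nu$ be the law of $\Theta X$, where $X\sim P_m$. In time polynomial in $N$ and $q$ one can compute a measure $\hat\nu\ge0$ with $\|\hat\nu-\nu\|_f\le\epsilon/(4L)$. It has at most $q$ atoms, all in $I^N$ and within distance $a$ of $\Theta m$.*

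**Proof.** Let $\Theta_k$ be the $k$th column of $\Theta$. We approximate the laws of the partial sums $z=\sum_{k\le j}\Theta_k(X_k-m_k)$, starting from a unit mass at $0$. Put $\beta=2\Lambda/a$ and
$$u_j(z)=1+\frac{e^{-j\Lambda/N}}{N}\sum_i\cosh(\beta z_i).$$
Step $j$ has three parts:

1. Convolve with the two-point law of $\Theta_j(X_j-m_j)$.
2. Discard the atoms outside $[-a,a]^N$.
3. Thin to $q$ atoms, using the map of Lemma 2 and $U=Bu_j$.

Hoeffding's lemma gives $\mathbf Ee^{\pm\beta\theta_{ij}(X_j-m_j)}\le e^{\beta^2\tau^2/(8N^2)}=e^{\Lambda/N}$. So the integral of $u_j$ after the convolution is at most that of $u_{j-1}$ before it. Discarding and thinning do not increase this integral, which therefore never exceeds $u_0(0)=2$.

A discarded atom has $u_j\ge e^\Lambda/(2N)$, so the mass lost in one step is at most $4Ne^{-\Lambda}\le4N^2e^{-\Lambda}$. Thinning changes the measure by at most $2B/\sqrt q$ in $\|\cdot\|_f$. Later convolutions do not magnify these errors, so their total is at most
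$$N\bigl(4N^2e^{-\Lambda}+2B/\sqrt q\bigr)\le\epsilon/(4L).\tag{3}$$
Translate the final measure by $\Theta m$. Its atoms have the form $\Theta x$ with $x$ binary, so they lie in $I^N$. ∎

## 4 Multilayer Networks: Inference via Covering

Theorem 1 turns one product distribution into a mixture of $q$ of them, so repeating it would produce $q^{L-1}$ components. We cannot thin these all together, because they may drift far apart. We now show that they always occupy only polynomially many small cubes.

Write $\Psi_\ell(s)=\Theta^\ell f(s)$.

**Definition 3** *A point of $I^N$ is a **successor** of the field $s$ at layer $\ell$ if it lies within distance $a$ of $\Psi_\ell(s)$. The **reachable set** $R_2$ consists of the points of $I^N$ within distance $a$ of $\Theta^1p$, and $R_{\ell+1}$ consists of the successors of points of $R_\ell$.*

The key fact is that a weight matrix can expand only a bounded number of directions.

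**Lemma 3** *If $\|\Theta\|_F\le\tau$ and $\rho>0$, the ball $\|v\|_{\rm av}\le1$ can be split into at most $(1+8\tau/\rho)^{16\tau^2/\rho^2}$ parts whose images under $\Theta$ have av-diameter at most $\rho$.*

**Proof.** The number $d$ of singular values above $\rho/4$ is at most $16\tau^2/\rho^2$. The component of $\Theta v$ along the corresponding directions lies in a $d$-dimensional ball of av-radius $\tau$. By the volume bound, $(1+8\tau/\rho)^d$ balls of av-radius $\rho/4$ cover that ball. The remaining component has av-norm at most $\rho/4$. ∎

Each $\Psi_\ell$ consequently has two properties, with $D=(1+32\lambda^2)^{256\lambda^4}$:

- **(P1)** $\|\Psi_\ell(s)-\Psi_\ell(s')\|_\infty\le\lambda\|s-s'\|_{\rm av}$.
- **(P2)** Any set of diameter at most $\Delta$ can be split into at most $D$ parts whose images under $\Psi_\ell$ have av-diameter at most $\Delta/(4\lambda)$.

The first follows from (1). For the second, $f$ maps the set into a ball of av-radius $\alpha\Delta$, and we apply Lemma 3 with $\rho=1/(4\lambda\alpha)$.

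**Lemma 4** *For every $\ell$, the set $R_\ell$ is covered by at most $M=N^{\log_2D}$ sets of diameter at most $8\lambda a$.*

**Proof.** Let $n_\ell(\Delta)$ be the least number of sets of diameter at most $\Delta$ that cover $R_\ell$. Consider one such set, with $\Delta\ge16\lambda a$. By (P2), its successors fall into at most $D$ sets of av-diameter at most $\Delta/(4\lambda)+2a$. By (P1), the successors of each of these form a set of diameter at most $\Delta/4+2\lambda a+2a\le\Delta/2$. Hence
$$n_{\ell+2}(\Delta/2)\le D\,n_\ell(\Delta)\qquad(\Delta\ge16\lambda a).\tag{4}$$
Starting from $n_\ell(8\lambda a)$, apply (4) repeatedly, doubling the diameter each time. The count is one if we reach layer 2 or 3, since $R_2$ and $R_3$ have diameter at most $4\lambda a$. It is also one after $\lceil\log_2\sqrt N\rceil\le\log_2N$ doublings, since $I^N$ has diameter at most $2\tau\le2a\sqrt N$. Thus $n_\ell(8\lambda a)\le D^{\log_2N}=M$. ∎

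Only the last $O(\ln N)$ layers enter this count, which is why the depth disappears from it.

We can now give the algorithm. It maintains measures $\nu_\ell\ge0$ on at most $Mq$ points of $R_\ell$, and approximates the law of $X^\ell$ by $Q_\ell=\int P_{f(s)}\,d\nu_\ell(s)$. Theorem 1 with $m=p$ provides $\nu_2$. To pass from $\nu_\ell$ to $\nu_{\ell+1}$:

1. **Expand.** For each atom $s$, apply Theorem 1 to $\Theta^\ell$ and $m=f(s)$. Add the results with weights $\nu_\ell(s)$. All the new atoms lie in $R_{\ell+1}$.
2. **Group.** Greedily choose a maximal set of new atoms at pairwise distances greater than $8\lambda a$. By Lemma 4 there are at most $M$ of them. Assign every atom to a chosen one within distance $8\lambda a$.
3. **Thin.** Each group lies in a cube of side $16\lambda a$. Reduce it to $q$ atoms by Lemmas 1 and 2, with $U=B$.

We claim that $\|Q_\ell-\mathrm{Law}(X^\ell)\|_1\le(\ell-1)\epsilon/L$. Theorem 1 gives this for $\ell=2$. If it holds at layer $\ell$, then $\nu_\ell$ has mass at most 2. Passing both $Q_\ell$ and the true law through the next layer exactly does not increase their $\ell_1$ distance. The expansion step departs from this exact passage by at most $2\cdot\epsilon/(4L)$, and leaves mass at most 3. Thinning then adds at most $3B/\sqrt q\le\epsilon/(2L)$, which completes the induction.

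Each layer takes time polynomial in $N$, $M$ and $q$. With (2), we have proved our main result.

**Theorem 2** *Let $f$ be soft. For any layered $f$-network and any $\epsilon\in(0,1]$, a deterministic algorithm computes, in time $O((NL/\epsilon)^C)$, a measure $\nu_L\ge0$ with $\|Q_L-\mathrm{Law}(X^L)\|_1\le\epsilon$. Here $C=O(\lambda^4(1/\kappa+\ln\lambda))$ is independent of $N$, $L$ and $\epsilon$. In particular, for every set of $K\le N$ outputs and every setting of them,*
$$\Bigl|\mathbf{Pr}[X_1^L=x_1,\dots,X_K^L=x_K]-\sum_s\nu_L(s)\prod_{x_i=1}f(s_i)\prod_{x_i=0}[1-f(s_i)]\Bigr|\le\epsilon.\tag{5}$$

## 5 Noisy-OR Networks

Now let $f(s)=1-e^{-s}$, with nonnegative weights and, without loss of generality, $\tau\ge1$. Since $f(0)=0$, small fields must be resolved more finely. We therefore measure all cubes and distances in the coordinates $\omega=\sqrt s$, and put $\lambda=\sqrt\tau$ and $a=\sqrt{\tau\Lambda/N}$. The space of fields again has diameter at most $2a\sqrt N$.

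We define $\|\nu\|_f$ using only $r=0$. Adding $r\ge0$ to a field amounts to taking an OR with independent bits. So convolution with a probability measure on $[0,\infty)^N$ still cannot increase the seminorm. Three ingredients must be checked again.

*The kernel.* Consider $\prod_i[l_i,h_i]\subset I^N$ with $0<\sqrt{h_i}-\sqrt{l_i}\le w$. In the proof of Lemma 2, use the variable $z=h_i-s_i$ and the constant $b_i=e^{2\tau}(h_i-l_i)/h_i$ in coordinate $i$. Since $|f'|\le1$ and $f(h_i)(1-f(h_i))\ge e^{-2\tau}h_i$, we again have $\langle v_i(0),v_i(1)\rangle\ge0$. Also $b_i(h_i-l_i)\le4e^{2\tau}w^2$. For $w=16\lambda a$ we may thus take $B=\exp(512\tau^2e^{2\tau}\Lambda)$, and define $q$ as in (2).

*The discarded mass.* In Theorem 1, track the uncentered sums $S^j=\sum_{k\le j}\Theta_kX_k$. At step $j$, discard $s$ if $\|\sqrt s-\sqrt{\mathbf ES^j}\|_\infty>a$. A coordinate with mean zero vanishes on all atoms and causes no discards.

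For each $i,k$ with $\mu=\mathbf ES^k_i>0$, and each positive number $\omega\in\{\sqrt\mu-a,\sqrt\mu+a\}$, put $\beta=(N/\tau)\ln(\omega/\sqrt\mu)$. The function $e^{\beta s_i}/\mathbf Ee^{\beta S_i^j}$ defines a martingale in $j$. Convexity gives
$$\ln\mathbf Ee^{\beta S_i^k}\le(N\mu/\tau)(e^{\beta\tau/N}-1)=(N/\tau)(\omega\sqrt\mu-\mu).$$
If $\sqrt{s_i}$ lies beyond $\omega$ as seen from $\sqrt\mu$, then $\beta s_i\ge\beta\omega^2\ge(N/\tau)(\omega^2-\omega\sqrt\mu)$. In that case the martingale at $j=k$ is at least $e^{Na^2/\tau}=e^\Lambda$.

Let $u_j$ be 1 plus $1/(2N^2)$ times the sum of all these martingales. Then $u_0(0)\le2$, and $u_j\ge e^\Lambda/(2N^2)$ on discarded atoms. So (3) holds unchanged.

*The covering.* The layer map is now $\Psi_i=(\sum_j\theta_{ij}v_j^2)^{1/2}$, where $v_j=(1-e^{-\omega_j^2})^{1/2}$ is 1-Lipschitz in $\omega_j$. As $\Psi_i$ is a seminorm of $v$ bounded by $\sqrt\tau\|v\|_{\rm av}$, (P1) holds.

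On a set of diameter at most $\Delta$, write $v=v^0+\Delta z$ with a fixed $v^0\ge0$ and $z\in[0,1]^N$. Let $c_i$ be the value of $\Psi_i$ at $v^0$, and put $\theta'_{ij}=\theta_{ij}v^0_j/c_i$, or $0$ if $c_i=0$. Then $\|\Theta'\|_F\le\sqrt\tau\le\tau$, and
$$\Psi_i=\bigl(c_i^2+2\Delta c_i(\Theta'z)_i+\Delta^2(\Theta z^2)_i\bigr)^{1/2}.$$
For $x,y\ge0$, the function $(c^2+2\Delta cx+\Delta^2y)^{1/2}$ changes by at most $\Delta|x-\tilde x|+\Delta|y-\tilde y|^{1/2}$ between two points. Therefore
$$\|\Psi-\tilde\Psi\|_{\rm av}\le\Delta\|\Theta'(z-\tilde z)\|_{\rm av}+\Delta\|\Theta(z^2-\tilde z^2)\|_{\rm av}^{1/2}.$$
Apply Lemma 3 to $\Theta'z$ with $\rho=1/(8\lambda)$, and to $\Theta z^2$ with $\rho=1/(8\lambda)^2$. The common refinement of the two partitions gives (P2), with $D$ depending only on $\tau$.

Lemma 4 and the algorithm use nothing further, so we have the following.

**Theorem 3** *The conclusion of Theorem 2 holds for noisy-OR networks, with an exponent $C$ depending only on $\tau$.*

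## 6 Rates of Convergence

For every constant $k$, Equation (5) gives upper and lower bounds with gap $N^{-k}$ in polynomial time, at any polynomial depth. For soft $f$, evidence on $K$ outputs has probability at least $\kappa^K$. We therefore also obtain relative error $\epsilon$ in polynomial time, at every depth, whenever $K=O(\ln N)$.

A single interval per node cannot achieve this, however the intervals are chosen. Take the sigmoid, with $N$ even, $p_i=1/2$ and $\theta^\ell_{ij}=8(-1)^{i+j}/N$. All the intervals of Kearns and Saul (1999) are then centered at zero. Let $b_\ell$ be their smallest half-width in layer $\ell$.

Their bounds are trivial unless $b_2>N^{-1/2}$, and their validity condition forces
$$b_{\ell+1}\ge4\tanh(b_\ell/2)\ge\min(3b_\ell/2,\,3).$$
So $b_L\ge2$ once $L$ exceeds a constant multiple of $\ln N$. The gap in their Theorem 2 for a single output is then at least $\tanh1>3/4$.

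## 7 Relative Error for Networks of Fixed Depth

When many nodes are observed, the evidence is exponentially unlikely and an additive bound says little. We finish by treating this case, allowing evidence in any layer.

Let $f$ be soft and three times continuously differentiable on $I$. We now extend it to a $C^3$ function $\mathbb R\to(0,1)$ that is constant near $\pm\infty$. Implied constants depend only on $f$ and $\tau$.

Number the $n=NL$ nodes layer by layer, and let $W$ be the $n\times n$ matrix of all weights. Treat inputs of bias 0 or 1 as observed, and drop the known factor contributed by observed inputs. Let $\mathcal X$ be the set of $m\in[0,1]^n$ that agree with the evidence. Put $h(y,s)=y\ln f(s)+(1-y)\ln(1-f(s))$ and
$$H(m,s)=\sum_{\text{unobserved inputs}}[m_i\ln p_i+(1-m_i)\ln(1-p_i)]+\sum_{\text{non-inputs}}h(m_i,s_i).$$
We want $Z=\sum_xe^{H(x,Wx)}$, summed over binary $x\in\mathcal X$.

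Let $\mathrm{Ent}(m)$ be the entropy of $P_m$. For $m\in\mathcal X$ and $X\sim P_m$, Jensen's inequality gives the mean-field bound $\ln Z\ge\mathbf EH(X,WX)+\mathrm{Ent}(m)$ (Saul et al., 1996). Each $X_i$ is independent of $(WX)_i$, whose variance is $O(1/N)$. A second-order expansion therefore yields
$$H(m,Wm)+\mathrm{Ent}(m)\le\ln Z+O(L).\tag{6}$$

We first split $Z$ into slices on which the interactions are weak. Let $\delta\le\tau$ be a small constant. For each weight matrix $\Theta$, take a matrix $Y$ with $d=O(\delta^{-2})$ orthonormal rows and $\|\Theta-\Theta Y^\top Y\|\le\delta/2$. By (1), approximate leading singular vectors will do.

Let $k=\lceil2\tau\sqrt{dN}/\delta\rceil$, round $kY$ to an integer matrix $T$, and put $V=\Theta Y^\top/k$. Then
$$A:=\Theta-VT=(\Theta-\Theta Y^\top Y)+\Theta Y^\top(Y-T/k)$$
has $\|A\|\le\delta$, and its rows have Euclidean norm at most $2\tau/\sqrt N$. Assembling these blocks, we write $W=VT+A$. The vector $t=Tx$ has $O(L)$ coordinates and lies in a box of $N^{O(L)}$ integer points.

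For each $t$ in this box, define
$$H_t(m)=H(m,Vt+Am),\qquad F_{t,\zeta}(m)=H_t(m)+\mathrm{Ent}(m)+\zeta\cdot(Tm-t).$$
The Hessian of $H_t$ is $D_1A+A^\top D_1+A^\top D_2A$, with $D_1,D_2$ diagonal and bounded. For small $\delta$ its norm is at most 1, so $F_{t,\zeta}$ is concave on $\mathcal X$.

The columns of $V$ have bounded $\ell_1$ norm, so $|H_t(m)-H(m,Wm)|\le R\|Tm-t\|_1$ for a constant $R$. By the minimax theorem and (6),
$$\min_{\|\zeta\|_\infty\le R}\max_{m\in\mathcal X}F_{t,\zeta}(m)=\max_{m\in\mathcal X}\bigl[H_t(m)+\mathrm{Ent}(m)-R\|Tm-t\|_1\bigr]\le\ln Z+O(L).$$
Since $\|Tm-t\|_\infty\le N^{O(1)}$, the upper bound persists when $\zeta$ is restricted to a grid of $N^{O(L)}$ points.

For each grid point, iterate $m\leftarrow\sigma(\nabla H_t(m)+T^\top\zeta)$ on the unobserved coordinates, where $\sigma$ is the sigmoid. This map contracts by a factor $1/4$. After $O(\ln(n/\epsilon))$ steps, the residual $\rho=\nabla H_t(m)+T^\top\zeta-\sigma^{-1}(m)$ on these coordinates has $\|\rho\|_1\le\epsilon/10$. Keep the pair $(\zeta,m)$ with the smallest $F_{t,\zeta}(m)$, and call that value $F_t$. Then
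$$F_t\le\ln Z+O(L).\tag{7}$$

For this $m$, let $c=Vt+Am$. Put $G_i=1$ for inputs, and otherwise
$$G_i(y,z)=\exp\bigl(h(y,c_i+z)-h(y,c_i)-z\,\partial_sh(m_i,c_i)\bigr).$$
With $\xi=x-m$, we have the identities
$$H_t(x)=H_t(m)+\nabla H_t(m)\cdot\xi+\sum_i\ln G_i(x_i,(A\xi)_i),\qquad \ln P_m(x)=-\mathrm{Ent}(m)+\sigma^{-1}(m)\cdot\xi,$$
where dot products with $\xi$ run over unobserved nodes. Hence, when $Tx=t$,
$$e^{H(x,Wx)}=e^{F_t}\,e^{\rho\cdot\xi}\,P_m(x)\prod_iG_i(x_i,(A\xi)_i).\tag{8}$$
It therefore suffices to find an additive approximation to
$$J_t=\mathbf E\Bigl[\mathbf 1\{TX=t\}\prod_iG_i(X_i,(A\xi)_i)\Bigr],\qquad X\sim P_m,\quad\xi=X-m.$$
All partial sums of $(A\xi)_i$ lie in $[-2\tau,2\tau]$. The next lemma takes the place of Lemma 2.

**Lemma 5** *There are a constant $\gamma$, independent of $\delta$, and Hilbert space vectors $\phi_i(z)$ and $v_i(y,r)$, for $|z|,|r|\le2\tau$ and $y\in\{0,1\}$, such that:*

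*(a) $\langle v_i(y,r),\phi_i(z)\rangle=G_i(y,r+z)$ and $\langle v_i(y,r),v_i(y',r')\rangle\ge0$;*

*(b) $\|\phi_i(z)\|\le e^{\gamma z^2}$, and $\langle\phi_i(z),\phi_i(z')\rangle$ has a closed form;*

*(c) $\|\mathbf E[e^{\beta\xi_i}v_i(X_i,r)]\|\le e^{\gamma(r^2+\beta^2)}$ for all real $\beta$.*

**Proof.** Drop the index $i$. On $[-4\tau,4\tau]$, the function $G(y,\cdot)$ is bounded below by a positive constant and has bounded derivatives up to order three. Let $\psi(z)=\mathbf EG(X,z)$. We have $G(y,0)=1$, and $\psi'(0)=0$ because $h$ is affine in $y$. So $\psi(z)=1+O(z^2)$.

If $g(0)=0$, Taylor's formula reads $g(z)=\langle\mathcal Dg,\chi(z)\rangle$ in $\mathbb R\oplus L^2[-2\tau,2\tau]$, where
$$\mathcal Dg=(g'(0),g''),\qquad\chi(z)=\bigl(z,\ u\mapsto|z-u|\,\mathbf 1\{u\text{ is between }0\text{ and }z\}\bigr).$$
Note that $\|\chi(z)\|^2=z^2+|z|^3/3$. For a constant $b$, set
$$\phi(z)=(\psi(z),\,b\chi(z)),\qquad v(y,r)=\bigl(G(y,r),\ b^{-1}\mathcal D[G(y,r+\cdot)-G(y,r)\psi]\bigr).$$
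Part (b) and the identity in (a) follow directly. The inequality in (a) holds once $b$ is large enough.

For (c), observe that $v$ is bounded and Lipschitz in $r$, and that $\mathbf Ev(X,0)=(1,0)$. For $|\beta|\le1$,
$$\mathbf E[e^{\beta\xi}v(X,r)]=\mathbf Ev(X,r)+\beta\,\mathbf E[\xi v(X,r)]+O(\beta^2).$$
The first component is $1+O(r^2+\beta^2)$, since $\mathbf E[\xi G(X,0)]=0$. The second has norm $O(|r|+|\beta|)$. The whole vector thus has norm $1+O(r^2+\beta^2)$. For $|\beta|>1$ its norm is $O(e^{|\beta|})\le e^{O(\beta^2)}$. ∎

We now also require $\delta\le1/(3\gamma)$.

**Lemma 6** *For $0<\eta\le1$, the number $J_t$ can be computed to within $\eta$ in time $N^{O(L)}\eta^{-4}$.*

**Proof.** Let $g$ be a standard gaussian vector in $\mathbb R^N$. Let $A_k$ be the column of $A$ leading from node $k$ to the next layer, and put $\Gamma=e^{16\gamma^2\tau^2}$. For any set $S$ of nodes in one layer,
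$$e^{\gamma\|z\|^2}=\mathbf E_g\,e^{\sqrt{2\gamma}\,g\cdot z},\qquad \mathbf E_g\,e^{2\gamma^2\sum_{k\in S}(g\cdot A_k)^2}\le\Gamma.\tag{9}$$
Indeed, the second expectation is at most $\prod_j(1-4\gamma^2\sigma_j^2)^{-1/2}$, where the singular values $\sigma_j$ of the block satisfy $4\gamma^2\sigma_j^2\le1/2$ and $\sum_j\sigma_j^2\le4\tau^2$.

We process the nodes in order. After node $j$, a state is a pair $(t',z)$ with $t'=\sum_{k\le j}T_kx_k$ and $z_i=\sum_{k\le j}A_{ik}\xi_k$ for $i>j$. Start with a unit mass at $(0,0)$. At node $j$, split each atom according to $y\in\{0,1\}$, multiply its weight by $\mathbf{Pr}[X_j=y]\,G_j(y,z_j)$, and update its state. Without thinning, the final mass at $t'=t$ would be $J_t$.

*The effect of an error.* Put $\Phi_j(z)=\bigotimes_{i>j}\phi_i(z_i)$ and $r_i=\sum_{k>j}A_{ik}\xi_k$. By (a), a unit mass at $(t',z)$ after step $j$, continued exactly, contributes $\langle\Omega,\Phi_j(z)\rangle$ to the answer, where
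$$\Omega=\mathbf E\Bigl[\mathbf 1\Bigl\{t'+\sum_{k>j}T_kX_k=t\Bigr\}\bigotimes_{i>j}v_i(X_i,r_i)\Bigr].$$
Take an independent copy $(X',r')$. Nonnegativity in (a) lets us drop the indicators:
$$\|\Omega\|^2\le\mathbf E\prod_{i>j}\langle v_i(X_i,r_i),v_i(X'_i,r'_i)\rangle.$$
Write $r^\ell$ for the part of $r$ in layer $\ell$. We claim that, given the earlier layers of both copies, the product of the factors in layers $\ell,\dots,L$ has expectation at most
$$\Gamma^{2(L-\ell)}\exp\bigl(\gamma\|r^\ell\|^2+\gamma\|r'^\ell\|^2\bigr).$$
For $\ell=L$, this is Cauchy–Schwarz and (c) with $\beta=0$. To go from $\ell+1$ to $\ell$, linearize the two squared norms by (9), using independent $g$ and $g'$. The expectation then factors over the nodes $k>j$ of layer $\ell$. Bound each factor by Cauchy–Schwarz and (c), with $\beta=\sqrt{2\gamma}\,g\cdot A_k$ and its analogue for $g'$. Integrating over $g$ and $g'$ by (9) proves the claim.

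Since $r$ vanishes on the layer of node $j+1$, we obtain $\|\Omega\|\le\Gamma^L$.

*The size of an error.* Let $S$ be the set of nodes after $j$ in its own layer, and let $z^+$ be the part of $z$ in the next layer. Define
$$U_j(z)=e^{\gamma\sum_{i\in S}z_i^2}\ \mathbf E_g\exp\Bigl(\sqrt{2\gamma}\,g\cdot z^++2\gamma^2\sum_{k\in S}(g\cdot A_k)^2\Bigr),$$
omitting the second factor in the last layer. This gaussian integral has a closed form. Because $z$ vanishes in all later layers, (b) and (9) give $\|\Phi_j\|\le U_j$.

Lemma 5 at $z=0$ gives $\mathbf E[e^{\beta\xi_j}G_j(X_j,z_j)]\le e^{\gamma(z_j^2+\beta^2)}$. So the integral of $U_j$ after splitting is at most the integral, before splitting, of the same expression with $S\cup\{j\}$ in place of $S$. That expression equals $U_{j-1}$ unless $j$ begins a layer. In that case (9) bounds it by $\Gamma U_{j-1}$, where $U_0=1$.

After each split, we apply Lemma 1 with $\Phi_j$ and $U_j$, separately for each $t'$, keeping $q'$ atoms. This preserves the integral of $U_j$, which therefore never exceeds $\Gamma^L$. Each step changes the answer by at most $\Gamma^{2L}/\sqrt{q'}$. Taking $q'=\lceil(n\Gamma^{2L}/\eta)^2\rceil$ gives the stated accuracy and running time. ∎

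By (8), the sum $\sum_te^{F_t}J_t$ is within a factor $e^{\pm\epsilon/10}$ of $Z$. By (7), replacing each $J_t$ with its estimate changes this sum by at most $N^{O(L)}\eta Z$. A choice $\eta=\epsilon N^{-O(L)}$ therefore gives an estimate $\hat Z$ with $|\hat Z-Z|\le\epsilon Z/3$. The numbers $\hat Z/(1\pm\epsilon/3)$ enclose $Z$, and their ratio is at most $1+\epsilon$. We have proved:

**Theorem 4** *Let $f$ be soft and three times continuously differentiable on $I$. For any layered $f$-network and any evidence on any set of nodes, a deterministic algorithm computes, in time $N^{O(L)}\epsilon^{-4}$, a number $Z^-$ with*
$$Z^-\le\mathbf{Pr}[\text{evidence}]\le(1+\epsilon)Z^-.$$

Taking ratios gives conditional probabilities to relative error $O(\epsilon)$.

The exponents in our algorithms are large, and we make no claim about their practical speed. Our theorems also leave out transfer functions, other than the noisy-OR, that attain 0 or 1 on $I$. Whether relative error for arbitrary evidence can be achieved in time polynomial in the depth remains open.
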